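\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MAX}{\ensuremath{\mathsf{MAX}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Noisy Computing of the \MAX{} Function\\ in a Limited Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find the largest of $n$ numbers with error probability $\delta=o(1)$ when every comparison is flipped with a fixed probability $p\in(0,1/2)$. Write $L=\log\frac1\delta$ and $D=D_{\mathsf{KL}}(p\|1-p)$. Zhu, Wang, Ghaddar, Jiao and Wang showed that the optimal expected number of comparisons is $(1\pm o(1))nL/D$ when adaptivity is unlimited. We determine this number, with its leading constant, for every number of rounds $r\ge2$ and every vanishing $\delta$. For example, if $r\ge5$ and $L=o(\log^{(r-2)}n)$, it equals
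\[
(1\pm o(1))\,\frac{n\sqrt{L\,\log^{(r-2)}n}}{D},
\]
where $\log^{(k)}$ is the $k$-fold logarithm. We also obtain the exact number of rounds needed to attain $nL/D$. For $r\ge5$, this cost is attainable if and only if $\limsup\,(\log^{(r-2)}n)/L\le\alpha_p$, for an explicit constant $\alpha_p>0$. Two, three and four rounds each follow a different law.
\end{abstract}

\section{Introduction}
An unreliable query can be made reliable by repetition. Efficient algorithms for noisy computing, beginning with those of \citet{frpu}, save queries by looking at earlier responses before deciding what to repeat. When responses come from human raters or from batches of experiments, each such decision costs a round of waiting. One would therefore like to know how the number of queries depends on the input size $n$, the error probability $\delta$, the noise level $p$ and the number of rounds $r$.

This paper answers the question for the \MAX{} function of $n$ distinct real numbers, computed from noisy pairwise comparisons. Put
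\[
L=\log\tfrac1\delta,\qquad D=D_{\mathsf{KL}}(p\|1-p),\qquad C=D_{\mathsf{KL}}(\tfrac12\|p).
\]
\citet{zhu} proved that $(1\pm o(1))nL/D$ comparisons in expectation are optimal for $\delta=o(1)$. Their algorithm is built from sequential tests, so its number of rounds is unbounded. Their lower bound does not depend on the number of rounds.

\subsection{Main Contribution}
We prove upper and lower bounds that match up to a factor $1+o(1)$ for every $r=r(n)\ge2$ and every $\delta=o(1)$. With two rounds, the optimal expected number of comparisons is
\[
(1\pm o(1))\,\frac34\cdot\frac{n^{4/3}L}{(3CD^2)^{1/3}}.
\]
With $r\ge3$ rounds it is $(1\pm o(1))n\Phi$, where $\Phi$ is given by the variational formula \eqref{eq:Phi}. It has order $\sqrt{L(L+\ell)}$, with $\ell$ as in the following table.
\begin{center}
\begin{tabular}{cccc}
\toprule
Rounds & $\ell$ & Optimal cost when $L=o(\ell)$ & Cost $(1+o(1))nL/D$ is attainable iff\\
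\midrule
$3$ & $\frac12\log n$ & $n\sqrt{L\log n}\,/D$ & $\ell/L\to0$\\[2pt]
$4$ & $\log\log n$ & $n\sqrt{2L\log\log n}\,/D$ & $\ell/L\to0$\\[2pt]
$r\ge5$ & $\log^{(r-2)}n$ & $n\sqrt{L\log^{(r-2)}n}\,/D$ & $\limsup\ell/L\le\alpha_p$\\
\bottomrule
\end{tabular}
\end{center}
This strengthens both halves of the \MAX{} theorem of \citet{zhu}. Their upper bound is attained in the fewest rounds possible, and with fewer rounds their lower bound is replaced by a larger one that is again tight. For $\delta=1/n$, attaining their bound takes exactly four rounds. For $\delta=(\log\log n)^{-t}$ with $t>0$ fixed, it takes five rounds if $t\ge1/\alpha_p$, and six otherwise.

For the lower bound, we charge each comparison to its smaller element and follow the likelihood ratio for the hypothesis that this element is in fact the largest. If many elements are tested too lightly in the second round, a large total likelihood ratio survives until the last round. The two largest elements are then never compared with probability much greater than $\delta$.

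The algorithms use the first round for comparisons inside small blocks, which give each element a score. The second round tests each element against a pivot, with an effort that depends on its score. All later rounds have negligible cost. From five rounds on, only \emph{one} of the two largest elements has to pass the most expensive test. This halves the error exponent required of that test and produces the threshold $\alpha_p$.

\subsection{Related Work}
Without a limit on rounds, the order $nL$ is due to \citet{frpu} and the constant to \citet{zhu}. Sharp constants were later found for threshold functions of bits \citep{wgzw,glx}, also without a limit on rounds.

Comparison algorithms in rounds go back to \citet{valiant}. For noisy comparisons and constant error probability, \citet{gs} showed that $\Theta(\log^*n)$ rounds are needed and suffice to compute \MAX{} with $O(n)$ queries. The two works closest to ours are the following. \citet{cmm} use $O(n\log(B/\delta))$ queries in $\log_B^*n+4$ rounds for $\delta\ge n^{-8}$. For constant $\delta$, and in a model where faulty answers may be arbitrary, they prove a lower bound that matches up to a constant factor in queries and an additive constant in rounds. \citet{bmp} obtain, for constant $\delta$, the orders $n^2$ and $n^{4/3}$ for one and two rounds, and the order $n$ up to polylogarithmic factors for $r\ge3$. These results give no leading constants, and for a given $r\ge3$ they leave the order of growth open.

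Several of our tools come from this literature. Testing against the maximum of a random sample is used by \citet{cmm} and \citet{zhu}. Elimination with tower-growing sample sizes appears in \citet{gs}, \citet{bmw}, \citet{aaak} and \citet{cmm}. The one-round knockout in Section~\ref{sec:upper} is that of \citet{bmp}. The observation that elements of nearby ranks are interchangeable until they are compared underlies the lower bounds of \citet{bmw}. The trade-off between the two error exponents of a test is classical \citep{hoeffding,blahut}.

\subsection{Paper Organization and Notation}
Section~\ref{sec:problem} gives the model and the results. Section~\ref{sec:three} treats three or more rounds, and Section~\ref{sec:two} treats two rounds. Section~\ref{sec:eval} evaluates $\Phi$. Supporting lemmas are proved in the appendices.

Notation: Logarithms are natural, $\log^{(1)}n=\log n$, and $\log^{(k+1)}n=\log\max\{\log^{(k)}n,1\}$. We write $\lambda=(1-p)/p$ and $z_+=\max\{z,0\}$. The divergence between $\mathsf{Bern}(s)$ and $\mathsf{Bern}(t)$ is $D_{\mathsf{KL}}(s\|t)$. Limits are taken as $n\to\infty$ with $p$ fixed, and inequalities in proofs are asserted for large $n$. The proofs fix a small $\eps>0$, which is sent to zero at the end. Constants in $O(\eps)$ and $O_p(\cdot)$ depend only on $p$. Other implicit constants may depend on any fixed parameter, but never on the input.

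\section{Problem Formulation and Main Results}\label{sec:problem}
\subsection{Noisy \MAX{} Problem in $r$ Rounds}
The input $\bx=(x_1,\dots,x_n)$ has distinct real entries, and we refer to the indices as elements. A query $(i,j)$ returns $\ind\{x_i<x_j\}$, flipped with known probability $p$ independently of everything else. An algorithm has a random seed. In each of $r$ rounds it submits a finite list of queries, with repetitions allowed, determined by the seed and the responses from earlier rounds. It then outputs an element.

Let $M$ be the total number of queries. We define $N_r(n,\delta)$ as the infimum of $\sup_\bx\E_\bx[M]$ over $r$-round algorithms that output the largest element with probability at least $1-\delta$ on every input.

\subsection{The Cost per Element}
Let $I_0(\tau)=D_{\mathsf{KL}}(\tau\|p)$ and $I_1(\tau)=D_{\mathsf{KL}}(\tau\|1-p)$. On $[p,1-p]$, the function $I_0$ increases strictly from $0$ to $D$, and $I_1$ decreases strictly from $D$ to $0$. Hence for $a,\beta\ge0$ there is a unique number $\Psi(a,\beta)\ge0$ such that
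\begin{equation}\label{eq:Psi}
(a,\beta)=\Psi(a,\beta)\cdot\big(I_0(\tau),I_1(\tau)\big)\quad\text{for some }\tau\in[p,1-p].
\end{equation}
To first order, this is the sample size of a one-round test with error probabilities $e^{-a}$ and $e^{-\beta}$. The function $\Psi$ is continuous, homogeneous of degree one, and strictly increasing in each argument. It satisfies $\Psi(a,0)=\Psi(0,a)=a/D$ and $\Psi(a,a)=a/C$. By homogeneity and continuity, changing arguments of size $O(s)$ by $o(s)$ changes $\Psi$ by $o(s)$.

For $r\ge3$, set
\[
(\ell,b)=\begin{cases}(\tfrac12\log n,\ L),&r=3,\\ (\log^{(2)}n,\ L),&r=4,\\ (\log^{(r-2)}n,\ L/2),&r\ge5,\end{cases}
\qquad
f(y)=\max\Big\{\Psi(\ell,b-y)\,\ind\{y<b\},\ \frac{(L-y)_+}{D}\Big\}.
\]
Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. For a finite, possibly empty, vector $\bw=(w_1,\dots,w_k)$ of positive weights, let $S_\bw=\sum_jw_j\ind\{U_j<U_0\}$. Define
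\begin{equation}\label{eq:Phi}
\Phi=\inf_{\bw}\ \E\Big[\frac{S_\bw}{D}+f(S_\bw)\Big].
\end{equation}
To interpret this, suppose that an element meets its $j$th opponent $w_j/D$ times in the first round. Then $S_\bw$ is the log-likelihood evidence against it supplied by its larger opponents, and $f(S_\bw)$ is what remains to be spent on it. As a function of $(\ell,b,L)$, the quantity $\Phi$ is nondecreasing and homogeneous of degree one.

\subsection{Main Results}
In the following statements, $\delta=\delta(n)$ is any sequence tending to zero, and $r$ may depend on $n$.

\begin{theorem}[Lower bound for $r\ge3$]\label{thm:lower}
For $r\ge3$, we have $N_r(n,\delta)\ge(1-o(1))\,n\Phi$.
\end{theorem}

\begin{theorem}[Upper bound for $r\ge3$]\label{thm:upper}
For $r\ge3$, we have $N_r(n,\delta)\le(1+o(1))\,n\Phi$.
\end{theorem}

\begin{theorem}[Lower bound for $r=2$]\label{thm:lower2}
We have $N_2(n,\delta)\ge(\frac34-o(1))(3CD^2)^{-1/3}n^{4/3}L$.
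\end{theorem}

\begin{theorem}[Upper bound for $r=2$]\label{thm:upper2}
We have $N_2(n,\delta)\le(\frac34+o(1))(3CD^2)^{-1/3}n^{4/3}L$.
\end{theorem}

The table in the introduction follows from the next proposition, whose proof does not use the theorems. Let $\tau_p\in(p,1-p)$ solve $I_1(\tau_p)=D/2$, and put $\alpha_p=I_0(\tau_p)/D$.

\begin{proposition}[Value of $\Phi$]\label{prop:Phi}
Let $F=\int_0^Lf(y)\,dy$.
\begin{enumerate}
\item[(i)] We have $\max\{L/D,\ \sqrt{2F/D}-L/(2D)\}\le\Phi\le\min\{f(0),\ \sqrt{2F/D}\}$.
\item[(ii)] We have $\Phi=\Theta(\sqrt{L(L+\ell)})$. If $\ell/L\to\infty$, then $\Phi\sim\sqrt{2b\ell}/D$.
\item[(iii)] For $r\in\{3,4\}$, $\Phi\sim L/D$ holds if and only if $\ell/L\to0$. For $r\ge5$, it holds if and only if $\limsup\ell/L\le\alpha_p$.
\end{enumerate}
\end{proposition}

\section{Noisy \MAX{} Problem in Three or More Rounds}\label{sec:three}
By passing to subsequences, we assume in this section that one of the cases $r=3$, $r=4$, $r\ge5$ holds for all $n$, and that $\ell/L\to\alpha\in[0,\infty]$. If $\alpha>0$, then $\ell\to\infty$, and $L$, $f(0)$ and $\Phi$ are all $O(\ell)$.

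\subsection{Lower Bound}
Fix $\eps\in(0,1/2)$. Let $(\ell',b',L')=(1-\eps)(\ell,b,L)$, and let $f'$ and $\Phi'=(1-\eps)\Phi$ be the versions of $f$ and $\Phi$ for these parameters. Consider an algorithm with error probability at most $\delta$. We may assume that $\E_\bx[M]\le n\Phi$ for all $\bx$.

Charge every query to the smaller of its two elements, and let $m_{i,t}$ be the number of queries charged to $i$ in round $t$. Give a query the factor $\lambda$ if its response is flipped, and $1/\lambda$ otherwise. This factor has mean $1$, and its logarithm has mean $-D$. Let $\Lambda_i(t)$ be the product of the factors charged to $i$ in the first $t$ rounds.

Let $\bx^{(i)}$ be obtained from $\bx$ by raising $x_i$ above all other entries. This reverses exactly the comparisons charged to $i$. Thus, for each event $\cE$ determined by the seed and the first $t$ rounds,
\begin{equation}\label{eq:change}
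\P_{\bx^{(i)}}(\cE)=\E_\bx[\Lambda_i(t)\ind_\cE].
\end{equation}
Exchanging the two largest entries changes the correct output. It does not change the probability of any transcript in which they are not compared. Hence, on every input,
\begin{equation}\label{eq:toptwo}
\P_\bx(\text{the two largest elements are never compared})\le2\delta.
\end{equation}
The first lemma accounts for the term $(L-y)_+/D$ in $f$.

\begin{lemma}\label{lem:total}
Uniformly over inputs $\bx$ and non-maximal elements $i$, we have $\P_\bx(\sum_tm_{i,t}\le L'/D)=o(1)$.
\end{lemma}
\begin{proof}
Read the factors charged to $i$ from an infinite i.i.d.\ sequence. By Kolmogorov's inequality, with probability $1-o(1)$ all its partial products of length at most $L'/D$ exceed $e^{-L'-L^{2/3}}$. By \eqref{eq:change}, $\E_\bx[\Lambda_i(r)\ind\{\text{output}\ne i\}]\le\delta$. Also, the output is $i$ with probability at most $\delta$. So the probability in question is at most $o(1)+\delta+\delta e^{L'+L^{2/3}}=o(1)$.
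\end{proof}

If $\alpha=0$, then $\Phi\sim L/D$, and Lemma~\ref{lem:total} already gives Theorem~\ref{thm:lower}. For the rest of this subsection let $\alpha>0$, and take the random input $x_i=-U_i$. Let $\cF_t$ be generated by the input, the seed and the first $t$ rounds. The next two lemmas are proved in Appendix~\ref{app:lower}. The first says that light testing in the second round cannot be made up for before the last round.

\begin{lemma}\label{lem:persist}
Let the set $\cG\subseteq[n]$ and the numbers $\beta_i\in[0,L]$ be $\cF_1$-measurable, with $m_{i,2}\le\Psi(\ell',\beta_i)$ for all $i\in\cG$. There are random weights $\xi_i\in[0,u]$, $i\in\cG$, such that
\[
\Lambda_i(r-1)\ge\Lambda_i(1)\,e^{-\beta_i-L^{2/3}}\xi_i
\qquad\text{and}\qquad
\P\Big(|\cG|\ge\frac n{\ell^2},\ \sum_{i\in\cG}\xi_i<\frac{|\cG|}4\Big)=o(1).
\]
Here $u$ is deterministic, with $u=n^{1/2-\eps/4}$ if $r=3$ and $u=n^{o(1)}$ if $r\ge4$.
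\end{lemma}

\begin{lemma}\label{lem:degree}
With probability $1-o(1)$, the number of distinct elements compared with the largest element is at most $n^{1/2+o(1)}$ if $r=3$, and at most $n^{11/12+o(1)}$ if $r=4$.
\end{lemma}

We apply these lemmas to the top elements only. Put
\[
\kappa=\min\{1,\ L/(\eps\Phi)\},\qquad\cV=\{i:U_i\le\kappa\},\qquad y_i=Dm_{i,1}.
\]
Since $\Phi=O(\ell)$ and $L\to\infty$, we have $\kappa\ge1/\ell$. Proposition~\ref{prop:Phi}(ii) gives $\kappa f(0)=O(\Phi)$. Call $i$ \emph{undertested} if $i\in\cV$, $y_i<b'$ and $m_{i,2}\le\Psi(\ell',b'-y_i)$.

\begin{lemma}\label{lem:under}
The expected number of undertested elements is $o(\kappa n)$.
\end{lemma}
\begin{proof}
Let $\cG$ consist of the undertested $i$ with $\Lambda_i(1)\ge e^{-y_i-L^{2/3}}$. Given $\cF_0$, the variable $\log\Lambda_i(1)$ has mean $-y_i$ and variance $O(y_i)$. By Chebyshev's inequality, the expected number of undertested elements outside $\cG$ is $o(\kappa n)$. As $\cG\subseteq\cV$ and $\E[|\cV|^2]=O(\kappa^2n^2)$, it suffices to show that $\P(|\cG|\ge\eta\kappa n)=o(1)$ for each fixed $\eta>0$.

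Apply Lemma~\ref{lem:persist} with $\beta_i=b'-y_i$. For $i\in\cG$ it gives
\[
\Lambda_i(r-1)\ge\theta\xi_i,\qquad\theta=e^{-b'-2L^{2/3}}.
\]
Let $\cE$ be the event that $\sum_i\xi_i\ge\eta\kappa n/4$, that $M\le n\ell^2$, and, if $r\le4$, that the bound of Lemma~\ref{lem:degree} holds. Then $\P(|\cG|\ge\eta\kappa n)\le\P(\cE)+o(1)$. To bound $\P(\cE)$, note that the seed and the first $r-1$ rounds determine which pairs are ever compared.

\smallskip\noindent\textbf{Case 1: $r\in\{3,4\}$.}
Let $\cV'$ be the set of non-maximal elements of $\cV$ that are never compared with the largest element. By \eqref{eq:change}, and by \eqref{eq:toptwo} applied to $\bx^{(i)}$,
\[
\E\sum_{i\in\cV'}\Lambda_i(r-1)\le2\delta\kappa n.
\]
On $\cE$, the total weight of $\cG\setminus\cV'$ is at most $n^{1-\Omega(1)}=o(\kappa n)$, so the sum is at least $\theta\eta\kappa n/8$. Since $b'=(1-\eps)L$, we get $\P(\cE)=O(\delta/\theta)=o(1)$.

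\smallskip\noindent\textbf{Case 2: $r\ge5$.}
Raise two elements $i\ne j$ above all others. On transcripts in which they are never compared, the likelihood ratio of the first $r-1$ rounds is $\Lambda_i(r-1)\Lambda_j(r-1)$. So \eqref{eq:toptwo} gives
\[
\E\sum_{i\ne j\in\cV}\Lambda_i(r-1)\Lambda_j(r-1)\ind\{i,j\text{ never compared}\}\le2\delta\kappa^2n^2.
\]
On $\cE$, the sum is at least $\theta^2[(\sum_i\xi_i)^2-u^2(n+2M)]\ge(\theta\eta\kappa n)^2/32$. Since $2b'=(1-\eps)L$, we get $\P(\cE)=O(\delta/\theta^2)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the definition of $f'$, every element satisfies
\[
\sum_tm_{i,t}\ge\frac{y_i}D+f'(y_i)\ind\{U_i\le\kappa\}-f(0)\ind\{i\text{ undertested}\}-\frac LD\ind\Big\{\sum_tm_{i,t}\le\frac{L'}D\Big\}.
\]
Summed over $i$, the two subtracted terms have expectation $o(\kappa nf(0))+o(nL)=o(n\Phi)$, by Lemmas~\ref{lem:under} and~\ref{lem:total}.

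Given the seed, $(y_i,U_i)$ is distributed as $(S_\bw,U_0)$, where $\bw$ lists $D$ times the number of first-round queries between $i$ and each of its opponents. If $\kappa=1$, the first two terms therefore have expectation at least $\Phi'$. If $\kappa<1$, we use
\[
f'(y_i)\ind\{U_i\le\kappa\}\ge f'(y_i+LU_i/\kappa),
\]
which holds because $f'$ is nonincreasing and vanishes on $[L,\infty)$. By Lemma~\ref{lem:weights}(ii), the expectation is then at least $\Phi'-L/(2D\kappa)=\Phi'-\eps\Phi/(2D)$. In both cases $\E[M]\ge(1-O(\eps))n\Phi$.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}
Fix $\eps\in(0,1/2)$. It is enough to achieve error probability $O(\delta)$ with $(1+O(\eps))n\Phi$ expected queries, because replacing $\delta$ by $\delta^{1+\eps}$ multiplies $\Phi$ by at most $1+\eps$. We first describe the subroutines. Different calls use fresh queries and fresh randomness unless stated otherwise. If a step of an algorithm is undefined, the output is arbitrary.

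The subroutine $\textsc{Test}(i,v,a,\beta)$ compares $i$ with a pivot $v$ exactly $\lceil\Psi(a,\beta)\rceil$ times. The element $i$ passes if it wins at least a fraction $\tau$ of these queries, with $\tau$ as in \eqref{eq:Psi}. There are two exceptions, in which no query is made: $v$ itself always passes, and every other element fails if $\beta\le0$. By Lemma~\ref{lem:test}(i), an element smaller than $v$ passes with probability at most $e^{-a}$, and any other element fails with probability at most $\min\{1,e^{-\beta}\}$.

The subroutine $\textsc{Sieve}(i,v,a,k)$ takes at most $k$ rounds. Let $z_0=e^a$, $z_{j+1}=e^{z_j}$ and $s_j=3\min\{z_j,\log n\}$. Step $j=0,\dots,k-1$ runs $\textsc{Test}(i,v,s_j,L+s_j)$. The element is rejected at its first failure. It is accepted once it passes step $k-1$ or a step with $z_j\ge\log n$.

\begin{lemma}\label{lem:sieve}
Let $a\ge0$ and $k\ge1$. An element smaller than $v$ is accepted with probability at most $\min\{z_k,n\}^{-3}$, and costs $O(L+e^a)$ expected queries. Any other element is rejected with probability at most $\delta$, and costs $O(L\log^2n)$ queries.
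\end{lemma}
\begin{proof}
Step $j$ costs $O(L+s_j)$, and there are at most $\log n$ steps. A smaller element passes step $j$ with probability at most $e^{-s_j}=\min\{z_{j+1},n\}^{-3}$. It therefore reaches step $j\ge1$ with probability at most $z_j^{-3}$, and $\sum_{j\ge1}z_j^{-3}(L+z_j)=O(L)$. Any other element is rejected with probability at most $\delta\sum_je^{-s_j}\le\delta$, where the sum is over the steps that can be run.
\end{proof}

The subroutine $\textsc{Knockout}(\cA,\theta)$ of \citet{bmp} takes one round. Repeat entries of the list $\cA$ until its length is the next power of two, $2^J$, and place it on the leaves of a complete binary tree. Two leaves whose lowest common ancestor has depth $j$ are compared $\lceil C^{-1}\log(2^{j+1}/\theta)\rceil$ times, where the root has depth $0$. The tournament is then played by majority on the stored responses. The following lemma is proved in Appendix~\ref{app:upper}. Rank $1$ means largest.

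\begin{lemma}\label{lem:knock}
$\textsc{Knockout}(\cA,\theta)$ makes $O_p(|\cA|^2\log(2/\theta))$ queries and returns the largest element of $\cA$ with probability at least $1-\theta$. If $\cA$ consists of $s=2^J\le n$ independent uniform elements and $\theta=1/32$, the rank $R$ of the winner in $\bx$ satisfies $\E[R^2]=O(n^2/s^2)$.
\end{lemma}

We write \textsc{Pivot} for this random knockout with $s=\Theta(\sqrt n\min\{L,\log n\}^{1/4})$. It makes $o(nL)$ queries, and its winner has $\E[R^2]=o(n)$.

The last subroutine computes scores. For a batch of queries between $i$ and $j$, let
\[
e_{ij}=(\text{losses of }i-\text{wins of }i)_+\cdot\log\lambda.
\]
If $x_i>x_j$, then $\E[\exp(e_{ij})]\le1+\E[\lambda^{\text{losses}-\text{wins}}]=2$. If $x_i<x_j$ and the batch has size $\lceil(1+\eps)q/D\rceil$ with $q\to\infty$, then $e_{ij}\ge q$ with probability $1-o(1)$. To form blocks of equal size, we add $o(n)$ dummy elements below all others and simulate their noisy responses.

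$\textsc{BlockScores}(g,K,q)$, where $K$ is fixed and divides $g$, splits the elements uniformly at random into blocks of size $g$, and each block into $K$ equal parts. It runs $\textsc{Knockout}(\cdot,\delta)$ on each part. In the same round it compares each pair within a block $\lceil(1+\eps)q/D\rceil$ times. The winner $i$ of a part gets the score $\hat y_i=\sum_je_{ij}$, summed over the other winners of its block. All other elements get the score $\infty$. The number of queries is at most
\begin{equation}\label{eq:blockcost}
(1+O(\eps))\frac{ngq}{2D}+O_p\Big(\frac{ngL}K\Big).
\end{equation}
A winner that has $k$ larger winners in its block has score at least $kq$ with probability $1-o(1)$. Given the placement of the elements, the largest element $i$ of a block satisfies
\begin{equation}\label{eq:score}
\P(\hat y_i=\infty)\le\delta,\qquad\E\big[e^{\hat y_i}\ind\{\hat y_i<\infty\}\big]=O(1).
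\end{equation}

\begin{lemma}\label{lem:scores}
Let $\alpha>0$. There is a one-round procedure that splits the elements uniformly at random into blocks of size $O(\log n)$ and computes scores separately in each block, with the following properties. The bounds \eqref{eq:score} hold. At most $O(n\Phi/\ell)$ scores are finite. The number $M_1$ of queries satisfies $\E[M_1+\sum_if(\hat y_i)]\le(1+O(\eps))n\Phi$.
\end{lemma}
\begin{proof}
\textbf{Regime 1: $\alpha<\infty$.} The functions $y\mapsto f(Ly)/L$ converge uniformly. Hence there is a fixed $\bw=(w_1,\dots,w_k)$ such that $\E[LS_\bw/D+f(LS_\bw)]\le(1+\eps)\Phi$ for large $n$. Place the elements uniformly at random on disjoint copies of the cube $\{0,1\}^k$. Query each edge in direction $j$ exactly $\lceil(1+\eps)w_jL/D\rceil$ times, and let $\hat y_i$ be the sum of $e_{ii'}$ over the neighbors $i'$ of $i$.

Then \eqref{eq:score} holds with the constant $2^k$. The cost per vertex is $(1+\eps)L\E[S_\bw]/D+O(1)$. At each vertex, the total weight of the edges to larger neighbors is distributed as $S_\bw$, and the score is at least $L$ times this weight with probability $1-o(1)$. So each vertex contributes at most $\E[f(LS_\bw)]+o(L)$ to $\E\sum_if(\hat y_i)$. The bound on finite scores holds because $\ell=O(\Phi)$.

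\smallskip\noindent\textbf{Regime 2: $\alpha=\infty$.} Run $\textsc{BlockScores}(g,K,b)$ with $K=\lceil1/\eps\rceil$ and $g\sim\sqrt{2\ell/b}$. There are $O(n/g)=O(n\Phi/\ell)$ finite scores. With probability $1-o(1)$, all winners of a given block but one have score at least $b$, where $f\le L/D=o(\ell)$. Since $f(0)\sim\ell/D$, the bound \eqref{eq:blockcost} gives
\[
\E\Big[M_1+\sum_if(\hat y_i)\Big]\le(1+O(\eps))\,n\Big(\frac{gb}{2D}+\frac{\ell}{gD}\Big)=(1+O(\eps))\,n\frac{\sqrt{2b\ell}}D.
\]
Proposition~\ref{prop:Phi}(ii) finishes the proof.
\end{proof}

Put $\sigma=\sqrt{L+\ell}$. If $\alpha=0$, we use Algorithm~\ref{alg:one} with all scores equal to zero, which satisfies \eqref{eq:score}. If $\alpha>0$, we take the scores of Lemma~\ref{lem:scores}, and use Algorithm~\ref{alg:one} for $r\in\{3,4\}$ and Algorithm~\ref{alg:two} for $r\ge5$.

\begin{algorithm}[ht]
\caption{\textsc{OneList} algorithm, for $r\ge3$}\label{alg:one}
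\begin{algorithmic}[1]
\State Round 1: compute the scores $\hat y_i$, and set $v\gets\textsc{Pivot}$.
\State Round 2: let $\cA$ be the set of $i$ that pass $\textsc{Test}(i,v,\ell+\sigma,L-\hat y_i)$.
\State Rounds $3$ to $r-1$, if $r\ge4$: keep the $i\in\cA$ accepted by $\textsc{Sieve}(i,v,\ell+\sigma,r-3)$.
\State Round $r$: \Return $\textsc{Knockout}(\cA,\delta)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{TwoLists} algorithm, for $r\ge5$}\label{alg:two}
\begin{algorithmic}[1]
\State Round 1: compute the scores $\hat y_i$, and set $v\gets\textsc{Pivot}$.
\State Rounds 1 to 3: run the three-round \textsc{OneList} algorithm, with zero scores and error parameter $\delta/n^2$, on a uniform subset of $\lceil n/\log n\rceil$ elements. Call its output $v'$.
\State Round 2: let $\cA$ be the set of $i$ that pass $\textsc{Test}(i,v,\ell+\sigma,L/2-\hat y_i)$, and $\cB$ the set of $i$ that pass $\textsc{Test}(i,v,\sigma,L-\hat y_i)$. For each $i$, the shorter test reuses queries of the longer one.
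\State Rounds $3$ to $r-2$: keep the $i\in\cA$ accepted by $\textsc{Sieve}(i,v,\ell+\sigma,r-4)$.
\State Rounds $3$ to $r-1$: keep the $i\in\cB$ accepted by $\textsc{Sieve}(i,v,\sigma,r-3)$.
\State Round $r-1$: keep the $i\in\cA$ that pass $\textsc{Test}(i,v',3\log n,L)$, and add $v'$ to $\cA$.
\State Round $r$: compare each element of $\cA$ with each other element of $\cA\cup\cB$, by a majority of $\lceil(L+2\log n)/C\rceil$ queries. Let $a^*$ be the element of $\cA$ that beats the rest of $\cA$.
\State \Return an element of $\cB$ that beats $a^*$ if there is one, and $a^*$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsubsection{Error Analysis}
\begin{lemma}\label{lem:error}
Both algorithms have error probability $O(\delta)$ on every input.
\end{lemma}
\begin{proof}
In Algorithm~\ref{alg:one}, the largest element fails Line 2 with probability at most $\E\min\{1,e^{\hat y_i-L}\}$, which is $O(\delta)$ by \eqref{eq:score}. Lines 3 and 4 each lose it with probability at most $\delta$.

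In Algorithm~\ref{alg:two}, the same argument shows that the final $\cB$ contains the largest element with probability $1-O(\delta)$. We claim that the final $\cA$ contains one of the two largest elements with probability $1-O(\delta)$.

If $v'$ is one of the two, this is certain. Otherwise both are larger than $v'$. If $v$ is one of them, it survives Lines 3 and 4, and it fails Line 6 with probability at most $\delta$. It remains to treat the case that both are larger than $v$ and $v'$. The two pivots are independent of the blocks and scores. The two largest elements share a block with probability $O(\log n/n)$, which is $O(\delta)$ because $L=O(\ell)=o(\log n)$. Given a placement that separates them, each is the largest of its block, and they fail the test for $\cA$ in Line 3 independently. By \eqref{eq:score}, both fail with probability $O(e^{-L/2})^2=O(\delta)$. One that passes is lost in Lines 4 and 6 with probability at most $2\delta$. This proves the claim.

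By Lemma~\ref{lem:test}(i), all majorities in Line 7 are correct with probability at least $1-\delta$. On these events, either $a^*$ is the largest element and nothing beats it, or $a^*$ is the second largest and only the largest beats it. In both cases the output is correct.
\end{proof}

\subsubsection{Query Analysis}
Together with Lemma~\ref{lem:error}, the next lemma proves Theorem~\ref{thm:upper}.

\begin{lemma}
The chosen algorithm satisfies $\E_\bx[M]\le(1+O(\eps))n\Phi$ on every input.
\end{lemma}
\begin{proof}
We begin with the scores and the second-round tests against $v$. With zero scores, these cost at most $n\lceil\Psi(\ell+\sigma,L)\rceil$. This is always $O(n(L+\ell))$, and it is $(1+o(1))nL/D$ if $\alpha=0$. If $\alpha>0$, then $\sigma=o(\ell)$. An element with finite score then costs at most $f(\hat y_i)+o(\ell)$ in the second round, and the others cost nothing. By Lemma~\ref{lem:scores}, the total is at most $(1+O(\eps))n\Phi$.

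We show that everything else costs $o(nL)$, whatever the scores are. This holds for \textsc{Pivot}. An element smaller than $v$ enters a sieve with parameter $a\ge\sigma$ with probability at most $e^{-a}$. By Lemma~\ref{lem:sieve}, each line that calls \textsc{Sieve} costs
\[
O\big(ne^{-a}(L+e^a)\big)+O\big(\E[R]\,L\log^2n\big)=o(nL).
\]

Consider the last round of Algorithm~\ref{alg:one}. Given the first round, the elements smaller than $v$ reach it independently. For $r=3$, each does so with probability at most $e^{-\sigma}/\sqrt n$. For $r\ge4$, the sieve has $z_0\ge\log^{(r-3)}n$, so $z_{r-3}\ge n$ and the probability is at most $n^{-3}$. Since $\E[R^2]=o(n)$, we get $\E[|\cA|^2]=o(n)$, and the knockout costs $o(nL)$.

Now consider Algorithm~\ref{alg:two}. By what we have just shown, Line 2 costs $O(\frac n{\log n}(L+\log n))=o(nL)$. It errs with probability $O(\delta/n^2)$, and the maximum of its subset has rank above $t$ with probability at most $e^{-t/\log n}$. So the rank $R'$ of $v'$ satisfies $\E[R'^2]=O(\log^2n)$.

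The sieves in Lines 4 and 5 start from $z_0\ge\log^{(r-3)}n$ and $z_0=e^\sigma\ge\log^{(r-2)}n$, respectively, so both have $z_k\ge\log n$. After these lines, $\cA$ and $\cB$ have expected size $O(n/\log^3n)$. Hence Line 6 costs $o(nL)$. After Line 6, we have $|\cA|\le R'$ except with probability $n^{-2}$. As $R'$ is independent of $\cB$, the expected number of pairs in Line 7 is at most
\[
\E[R'^2]+\E[R']\,\E|\cB|+1=O(n/\log^2n).
\]
These pairs cost $o(nL)$ queries as well.
\end{proof}

\section{Noisy \MAX{} Problem in Two Rounds}\label{sec:two}
Both bounds reduce to the minimization
\begin{equation}\label{eq:opt}
\min_{d>0}\Big(\frac{nd}{2D}+\frac{n^2L^3}{12Cd^2}\Big)=\frac34\cdot\frac{n^{4/3}L}{(3CD^2)^{1/3}},\qquad\text{attained at }d_*=\Big(\frac{nD}{3C}\Big)^{1/3}L.
\end{equation}

\subsection{Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Let $L'=(1-\eps)L$. We may assume that $\E_\bx[M]=O(n^{4/3}L)$ for all $\bx$. Call a pair \emph{light} if it is queried at most $Ln^{-1/3}$ times in the first round. Let $m_{ij}$ be the number of second-round queries on $\{i,j\}$. Let $y_{ij}$ be $D$ times the number of first-round queries between $i$ and larger elements other than $j$.

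Fix $\bx$ and a pair $\{i,j\}$. Let $\cE$ be the event that the pair is light and $y_{ij}+y_{ji}+Cm_{ij}\le L'$. Consider the two inputs obtained by raising $i$ and $j$ above all other elements, in either order. By Chebyshev's inequality, on $\cE$ outside an event of $\P_\bx$-probability $o(1)$, both inputs have first-round likelihood ratio at least $e^{-y_{ij}-y_{ji}-L^{2/3}}\lambda^{-Ln^{-1/3}}$ relative to $\bx$.

In the second round, the two inputs differ on only $m_{ij}$ queries. By Lemma~\ref{lem:test}(ii) with $a=\beta=Cm_{ij}$, the pointwise minimum of their second-round laws has mass at least $e^{-Cm_{ij}-o(L)}$ on $\cE$. The two inputs have different maxima, so the pointwise minimum of their full transcript laws has mass at most $2\delta$. Thus $2\delta\ge(\P_\bx(\cE)-o(1))e^{-L'-o(L)}$, and $\P_\bx(\cE)=o(1)$. Uniformly in $\bx$, $i$ and $j$, this gives
\begin{equation}\label{eq:pair}
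C\,\E_\bx[m_{ij}]\ge\E_\bx\big[\ind\{\{i,j\}\text{ light}\}(L'-y_{ij}-y_{ji})_+\big]-o(L).
\end{equation}

Now take $x_i=-U_i$ and $\kappa=n^{-1/3}/\eps$, and sum \eqref{eq:pair} over the pairs with $U_i,U_j\le\kappa$. The error terms add up to $o(n^{4/3}L)$ in expectation. Put $y'_{ij}=y_{ij}+LU_i/\kappa$. Since $(L'-y'_{ij}-y'_{ji})_+$ vanishes on all other pairs, the expected cost of the second round is at least
\[
\frac1C\,\E\sum_{\{i,j\}\text{ light}}(L'-y'_{ij}-y'_{ji})_+-o(n^{4/3}L).
\]

Condition on the seed. Let $d_i$ be $D$ times the number of first-round queries involving $i$, and let $d$ be the average of the $d_i$. The first round costs $nd/(2D)$. By Lemma~\ref{lem:weights}(i), $\P(y'_{ij}<t)\ge t\theta_i$ for $0<t\le L$, where $\theta_i=1/(d_i+2L/\kappa)$.

Given $U_i$ and $U_j$, the events $\{y'_{ij}<t\}$ and $\{y'_{ji}<L'-t\}$ are increasing in the remaining variables. By Lemma~\ref{lem:harris}, they are positively correlated. Their conditional probabilities depend only on $U_i$ and only on $U_j$, respectively. Therefore
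\[
\E(L'-y'_{ij}-y'_{ji})_+=\int_0^{L'}\P(y'_{ij}<t,\ y'_{ji}<L'-t)\,dt\ge\frac{L'^3}6\,\theta_i\theta_j.
\]
Let $H$ be the number of pairs that are not light. Since $\theta_i\le\kappa/L$, Jensen's inequality gives
\[
\sum_{\{i,j\}\text{ light}}\theta_i\theta_j\ge\frac{n^2}{2(d+2L/\kappa)^2}-\frac{\kappa^2}{L^2}(n+H).
\]
Finally we average over the seed, and use $\E[H]=O(n^{5/3})$, to obtain
\[
\E[M]\ge\E\Big[\frac{nd}{2D}+\frac{n^2L'^3}{12C(d+2L/\kappa)^2}\Big]-o(n^{4/3}L).
\]
By \eqref{eq:opt} with $L'$ in place of $L$, the bracket is at least $\frac34(3CD^2)^{-1/3}n^{4/3}L'-\eps n^{4/3}L/D$.
\end{proof}

\subsection{Upper Bound}
Let $K=\lceil\eps^{-2}\rceil$, and let $g$ be a multiple of $K$ with $\eps Lg\sim d_*$. We add dummy elements so that $gK$ divides $n$. As before, error probability $O(\delta)$ is enough, so the following two lemmas on Algorithm~\ref{alg:r2} prove Theorem~\ref{thm:upper2}.

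\begin{algorithm}[ht]
\caption{\textsc{TwoRounds} algorithm}\label{alg:r2}
\begin{algorithmic}[1]
\State Round 1: run $\textsc{BlockScores}(g,K,\eps L)$. Group the blocks into $K$ equal classes, fixed in advance. Call $i$ a survivor if $\hat y_i<L$.
\State Round 2: run $\textsc{Knockout}(\cdot,\delta)$ on the survivors of each class.
\State Round 2: compare any two survivors $i,j$ from different classes $\lceil(L-\hat y_i-\hat y_j)_+/C\rceil$ times.
\State \Return the class winner that has a strict majority against every other class winner.
\end{algorithmic}
\end{algorithm}

\subsubsection{Error Analysis}
\begin{lemma}
Algorithm~\ref{alg:r2} has error probability $O(\delta)$ on every input.
\end{lemma}
\begin{proof}
Condition on the placement. The largest element of a class is the largest of its block. By \eqref{eq:score} and Lemma~\ref{lem:knock}, with probability $1-O(\delta)$ all $K$ class maxima survive and win their classes. Let $i$ be the overall maximum and $j$ another class maximum. Their scores are independent. The probability that both survive and $i$ has no strict majority against $j$ is at most $\E[e^{\hat y_i+\hat y_j-L}\ind\{\hat y_i,\hat y_j<\infty\}]=O(\delta)$.
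\end{proof}

\subsubsection{Query Analysis}
\begin{lemma}
The expected number of queries of Algorithm~\ref{alg:r2} is at most $1+O(\eps)$ times the minimum in \eqref{eq:opt}.
\end{lemma}
\begin{proof}
By \eqref{eq:blockcost}, Line 1 costs at most $(1+O(\eps))nd_*/(2D)$. In a given block, with probability $1-o(1)$, the $K$ winners in decreasing order have scores at least $0,\eps L,2\eps L,\dots$. So the number of survivors in a block has second moment at most $9/\eps^2$. By the Cauchy--Schwarz inequality, Line 2 costs
\[
K\cdot O_p(L)\cdot\Big(\frac{3n}{\eps gK}\Big)^2=O_p(\eps^2n^{4/3}L).
\]
In Line 3, a pair of blocks has expected cost at most
\[
\frac LC\sum_{k,k'\ge0}\big(1-(k+k')\eps\big)_++o(L)=(1+O(\eps))\frac{L}{6C\eps^2}.
\]
There are at most $n^2/(2g^2)$ such pairs, for a total of at most $(1+O(\eps))n^2L^3/(12Cd_*^2)$.
\end{proof}

\section{Evaluation of $\Phi$}\label{sec:eval}
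We now prove the three parts of Proposition~\ref{prop:Phi}.

\paragraph{General bounds}
Since $y/D+f(y)\ge L/D$ for all $y\ge0$, we have $\Phi\ge L/D$. The empty weight vector gives $\Phi\le f(0)$. Applying Lemma~\ref{lem:weights}(ii) to $S=sU_0$ gives $\Phi\le s/(2D)+F/s$, which equals $\sqrt{2F/D}$ for the best $s$.

For the remaining bound, let $d=\sum_jw_j$, so that $\E[S_\bw]=d/2$. Lemma~\ref{lem:weights}(i) gives $\P(S_\bw<t)\ge t/(d+L)$ for $t\le L$. Integrating over the level sets of the nonincreasing function $f$ yields $\E[f(S_\bw)]\ge F/(d+L)$. Since $d/(2D)+F/(d+L)\ge\sqrt{2F/D}-L/(2D)$, part (i) follows.

\paragraph{Order of growth}
Part (i) implies $\frac23\sqrt{2F/D}\le\Phi\le\sqrt{2F/D}$. Also,
\[
\max\{b\ell,\ L^2/2\}/D\le F\le L\max\{\ell,L\}/C,
\]
so $\Phi=\Theta(\sqrt{L(L+\ell)})$. If $\ell/L\to\infty$, then $F\sim b\ell/D$ and $L=o(\sqrt F)$. This proves part (ii).

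\paragraph{Matching unlimited adaptivity}
If $\Psi(\ell,b)\le(1+o(1))L/D$, then $f(0)\sim L/D$, and so $\Phi\sim L/D$. Otherwise, along a subsequence, $\Psi(\ell,b)\ge(1+3\eta)L/D$ for a fixed $\eta\in(0,1/3]$. For $y<\eta b$, monotonicity and homogeneity give $f(y)\ge(1-\eta)\Psi(\ell,b)\ge(1+\eta)L/D$. By Lemma~\ref{lem:weights}(i), every $\bw$ of total weight $d$ then satisfies
\[
\E\Big[\frac{S_\bw}D+f(S_\bw)\Big]\ge\max\Big\{\frac d{2D},\ \frac LD\Big(1+\frac{\eta^2b}{d+\eta b}\Big)\Big\}\ge\Big(1+\frac{\eta^2}{10}\Big)\frac LD,
\]
as one sees by separating the cases $d\ge4L$ and $d<4L$. Thus $\Phi\sim L/D$ if and only if $\limsup\Psi(\ell/L,b/L)\le1/D$. Part (iii) follows because $\Psi(0,1)=\Psi(\alpha_p,1/2)=1/D$ and $\Psi$ is strictly increasing.

\medskip
When $\ell/L$ tends to a finite limit above the threshold in part (iii), the leading constant is determined by \eqref{eq:Phi}, and part (i) locates $\Phi$ within an additive $L/(2D)$. We do not have a closed form for the infimum in this range.

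\appendices
\section{Useful Lemmas}\label{app:useful}
The first lemma is a finite-sample form of the trade-off of \citet{hoeffding} and \citet{blahut}.

\begin{lemma}\label{lem:test}
Let $P_0=\mathsf{Bern}(p)^{\otimes m}$, $P_1=\mathsf{Bern}(1-p)^{\otimes m}$, $\rho=P_1/P_0$ and $c=1/(p(1-p))$.
\begin{enumerate}
\item[(i)] For $\tau\in[p,1-p]$, the number $T$ of ones satisfies $P_0(T\ge\tau m)\le e^{-mI_0(\tau)}$ and $P_1(T\le\tau m)\le e^{-mI_1(\tau)}$. In particular, a majority vote errs or ties with probability at most $e^{-mC}$.
\item[(ii)] If $m\le\Psi(a,\beta)$, then $\E_{P_0}\min\{\rho\,e^{\beta+c\sqrt\beta},\ e^{a+c\sqrt a}\}\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Chernoff bound. For (ii), take $\tau$ from \eqref{eq:Psi} and let $Q=\mathsf{Bern}(\tau)^{\otimes m}$. Under $Q$, the variable $\log(Q/P_0)$ has mean $mI_0(\tau)\le a$. The map $t\mapsto\log\frac t{1-t}$ is $c$-Lipschitz on $[p,1-p]$. So the variance is at most $mc^2(\tau-p)^2/4$, which is at most $c^2a/8$ by Pinsker's inequality. By Chebyshev's inequality, $Q\le P_0e^{a+c\sqrt a}$ with $Q$-probability at least $7/8$. In the same way, $Q\le P_1e^{\beta+c\sqrt\beta}$ with $Q$-probability at least $7/8$. The expectation equals $\sum\min\{P_1e^{\beta+c\sqrt\beta},P_0e^{a+c\sqrt a}\}$, which is at least the $Q$-probability that both inequalities hold.
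\end{proof}

\begin{lemma}\label{lem:weights}
Let $S=S_\bw+sU_0$ with $s\ge0$, and let $d=s+\sum_jw_j$. Then
(i) $\P(S<t)\ge t/(d+t)$ for all $t>0$, and
(ii) $\E[S/D+f(S)]\ge\Phi$, for any values of the parameters $(\ell,b,L)$.
\end{lemma}
\begin{proof}
First let $s=0$, so that (ii) is the definition of $\Phi$. For (i), we may replace each $w_j$ by $\min\{w_j,t\}$, since this preserves the event and does not increase $d$. Put $w_0=t$. Starting at $0$, lay down consecutive intervals of lengths $w_0,\dots,w_k$ in increasing order of $U_0,\dots,U_k$. Let $Y_j$ be the left endpoint of interval $j$, so that $Y_0=S_\bw$. The intervals with $Y_j<t$ cover $[0,t)$. Since $w_j\le w_0$, exchanging $U_0$ and $U_j$ shows that $\P(Y_j<t)\le\P(Y_0<t)$. Hence
\[
t\le\sum_{j=0}^kw_j\P(Y_j<t)\le(d+t)\,\P(S_\bw<t).
\]
For $s>0$, append $m$ weights equal to $s/m$ to $\bw$. As $m\to\infty$, the resulting sums converge to $S$ almost surely. The variable $S$ has no atoms, and $f$ is bounded and monotone, so both inequalities pass to the limit.
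\end{proof}

\begin{lemma}[\citealp{harris}]\label{lem:harris}
If the indicators of two events are nondecreasing functions of the same independent real random variables, then the probability of their intersection is at least the product of their probabilities.
\end{lemma}

\section{Helper Lemmas for Theorem~\ref{thm:lower}}\label{app:lower}
In this appendix the input order is uniformly random, $\ell\to\infty$, and $\E_\bx[M]=O(n\ell)$ for all $\bx$.

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Let $\gamma=\eps/4$, $k=r-3$ and $\rho_{i,t}=\Lambda_i(t)/\Lambda_i(t-1)$. Every query is charged to a single element. So, given $\cF_{t-1}$, the variables $\rho_{i,t}$ are independent over $i$ and have mean $1$. For $i\in\cG$, define
\[
\xi_i^0=\min\big\{\rho_{i,2}\,e^{\beta_i+L^{2/3}},\ e^{(1-2\gamma)\ell}\big\}.
\]
Since $c\sqrt{\beta_i}\le L^{2/3}$ and $\ell'+c\sqrt{\ell'}\le(1-2\gamma)\ell$, Lemma~\ref{lem:test}(ii) gives $\E[\xi_i^0\mid\cF_1]\ge1/2$.

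If $k\ge1$, put $z_1=e^\ell$ and $z_{j+1}=e^{z_j}$. Then $z_k=\log n$, and in particular $k\le\log n$. For $1\le j\le k$, define
\[
\xi_i^j=\xi_i^{j-1}\rho_{i,j+2}\,\ind\{m_{i,j+2}\le z_j^{1-\gamma}\}.
\]
We take $\xi_i=\xi_i^k$. The lower bound on $\Lambda_i(r-1)$ then holds by construction.

Next we bound the weights. For $r=3$ they are at most $e^{(1-2\gamma)\ell}=n^{1/2-\gamma}$. For $r\ge4$, we have $\xi_i^{j-1}\le z_j^{1-2\gamma}$ by induction on $j$. Indeed, this holds for $j=1$, and it implies
\[
\xi_i^j\le z_j\lambda^{z_j^{1-\gamma}}\le\exp(z_j^{1-\gamma/2})\le z_{j+1}^{1-2\gamma}.
\]
These inequalities hold for all $j$ at once when $n$ is large, because $z_j\ge e^\ell$. Thus all the $\xi_i^j$ are at most $u=\exp((\log n)^{1-\gamma/2})=n^{o(1)}$.

Finally we bound their sum. At step $j\ge1$, the indicator removes at most $M/z_j^{1-\gamma}$ elements, of total weight at most $Mz_j^{-\gamma}$. Over all steps this is at most $2Me^{-\gamma\ell}$. Therefore
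\[
\sum_{i\in\cG}\xi_i\ge\frac{|\cG|}2-2Me^{-\gamma\ell}+Z,\qquad Z=\sum_{j=0}^k\sum_{i\in\cG}\big(\xi_i^j-\E[\xi_i^j\mid\cF_{j+1}]\big).
\]
The terms of $Z$ are orthogonal, so $\E[Z^2]\le(k+1)nu^2=o(n^2/\ell^4)$. Hence, with probability $1-o(1)$, both $|Z|$ and $2Me^{-\gamma\ell}$ are at most $n/(8\ell^2)$. If also $|\cG|\ge n/\ell^2$, the sum is at least $|\cG|/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Let $v_k$ be the element of rank $k$, and let $\Delta_t(i)$ be the number of distinct opponents of $i$ in the first $t$ rounds. Call one of the $K$ largest elements \emph{$(K,t)$-isolated} if it meets none of the other $K-1$ in the first $t$ rounds. All values of $K$ below are rounded down. The first-round queries are independent of the order, so for $k\le K$,
\begin{equation}\label{eq:iso1}
\P(v_k\text{ is not }(K,1)\text{-isolated})=O(\ell K/n).
\end{equation}

Let $\phi(i)\ge0$ depend only on $i$, the seed, the first $t$ rounds, and the relative order of the elements other than $i$. Moving a $(K,t)$-isolated element to another of the top $K$ ranks does not change the probability of the first $t$ rounds. Hence the left side of the next inequality is the same for all $k\le K$. Averaging over $k$ gives
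\begin{equation}\label{eq:iso2}
\E\big[\phi(v_k)\ind\{v_k\text{ is }(K,t)\text{-isolated}\}\big]\le\frac1K\,\E\sum_i\phi(i).
\end{equation}
The choice $\phi=\Delta_{t+1}$ is allowed, and it gives
\begin{equation}\label{eq:iso3}
\E[\Delta_{t+1}(v_k)]\le O(n\ell/K)+n\,\P(v_k\text{ is not }(K,t)\text{-isolated}).
\end{equation}
By the same choice and Markov's inequality, if $v_1$ is $(K,r-1)$-isolated with probability $1-o(1)$, then $\Delta_r(v_1)\le n\ell^2/K$ with probability $1-o(1)$. It therefore suffices to prove this isolation with $K=\sqrt n/\ell^4$ for $r=3$, and with $K=n^{1/12}$ for $r=4$.

\smallskip\noindent\textbf{Case 1: $r=3$.}
By \eqref{eq:iso1} and \eqref{eq:iso3} for the top $\sqrt n$ ranks, $\E[\Delta_2(v_k)]=O(\ell\sqrt n)$ for $k\le\sqrt n$. Let $K=\sqrt n/\ell^4$. Let $\phi(i)$ indicate that $i$ meets one of the $K-1$ largest other elements in the first two rounds. This is known after one round, and $\sum_i\phi(i)\le\sum_{k\le K}\Delta_2(v_k)$. We apply \eqref{eq:iso1} and \eqref{eq:iso2} with $t=1$ to the top $n/\ell^2$ ranks, and obtain
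\[
\P(v_1\text{ is not }(K,2)\text{-isolated})=\E[\phi(v_1)]\le O(1/\ell)+O\Big(\frac{K\ell\sqrt n}{n/\ell^2}\Big)=o(1).
\]

\smallskip\noindent\textbf{Case 2: $r=4$.}
Let $K_1=n^{2/3}$, and take distinct ranks $k,k'\le K_1$. Consider the event that $v_k$ and $v_{k'}$ are both $(K_1,1)$-isolated and meet in round 2. Moving both elements within the top $K_1$ ranks shows that its probability does not depend on $(k,k')$. So this probability is $O(n\ell/K_1^2)$. Together with \eqref{eq:iso1}, this shows that $v_k$ and $v_{k'}$ meet in the first two rounds with probability $O(\ell n^{-1/3})$. A union bound and \eqref{eq:iso3} for the top $n^{1/6}$ ranks now give
\begin{equation}\label{eq:deg3}
\E[\Delta_3(v_k)]=O(\ell n^{5/6})\qquad\text{for }k\le n^{1/6}.
\end{equation}

Let $T(i)$ be the number of queries involving $i$ in the first two rounds, and let $h=(\log n)^{3/4}$. Apply \eqref{eq:iso1} and \eqref{eq:iso2} with $t=1$ and $\phi(i)=\ind\{T(i)>h\}$ to the top $n/\sqrt{\log n}$ ranks. Since $\ell=\log\log n$,
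\begin{equation}\label{eq:T}
\P(T(v_1)>h)=O\big(\ell/\sqrt{\log n}\big)+O\big(\ell\sqrt{\log n}/h\big)=o(1).
\end{equation}

Now let $K=n^{1/12}$. Let $\phi(i)$ indicate that $T(i)\le h$ and that $i$ meets one of the $K-1$ largest other elements in the first three rounds. This is known after two rounds. Raising a uniform element of a uniform order to the top gives a uniform order. Hence \eqref{eq:change} and \eqref{eq:deg3} yield
\[
\E[\phi(v_1)]=\frac1n\,\E\sum_i\Lambda_i(2)\phi(i)\le\frac{\lambda^h}n\sum_{k\le K}\E[\Delta_3(v_k)]\le n^{-1/12+o(1)}.
\]
With \eqref{eq:T}, this shows that $v_1$ is $(K,3)$-isolated with probability $1-o(1)$.
\end{proof}

\section{Helper Lemma for Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:knock}]
There are $4^J2^{-j-2}$ pairs of leaves whose lowest common ancestor has depth $j$. Summing over $j$ gives the number of queries. A match at depth $j$ uses responses that were not used below it, so it errs with probability at most $\theta_j=\theta2^{-j-1}$. A union bound along the path of the largest element gives the error bound.

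For the last claim, fix an integer $1\le t<n$. Let $q_j$ be the probability that the winner at a given node of depth $j$ has rank greater than $t$. Then $q_J=1-t/n$. With $q=q_{j+1}$, independence of the two subtrees gives
\[
q_j\le q^2+2\theta_jq(1-q),
\]
and therefore
\[
\frac{1-q_j}{q_j}\ge\frac{1-q}q\cdot\frac{1+q(1-2\theta_j)}{2\theta_j+q(1-2\theta_j)}\ge2(1-\theta_j)\,\frac{1-q}q.
\]
It follows that $(1-q_j)/q_j\ge2^{-j-1}st/n$. Let $j=\lfloor\log_2(st/(64n))\rfloor$. If $j\ge0$, then $q_j\le1/32$. From that depth on, the recursion divides the probability by at least $8$ at each level toward the root. Thus
\[
\P(R>t)=q_0\le8^{-j}\le\big(128n/(st)\big)^3.
\]
This bound is trivial if $j<0$. Summing the tail gives $\E[R^2]=O(n^2/s^2)$.
\end{proof}

\end{document}
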